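\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}
\title{Finding a Pure Equilibrium of the At-Most-Single-Neighbor Public Goods Game is P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The At-Most-Single-Neighbor Game is P-Complete}
\institute{}
\maketitle

\begin{abstract}
In a public goods game on a graph, each agent decides whether to produce a good according to how many of its neighbors do. If agents produce only when no neighbor does, the pure equilibria are the maximal independent sets, and one can be found in NC. [Gilboa and Nisan, 2022] gave a polynomial time algorithm for the next pattern, where agents produce when at most one neighbor does. We prove that unless P${}={}$NC, their result cannot be improved to NC: finding any pure equilibrium for this pattern is P-complete under NC reductions, even on graphs that have exactly one. The same holds for every larger fixed threshold, and when producers are allowed any fixed positive number of producing neighbors. It follows that finding a maximal independent set in which no node can be traded for two, or for any larger fixed number, is P-complete. The graphs we construct are unweighted and have unbounded degree.
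\end{abstract}

\section{Introduction}

When the benefit of a costly action spreads to the neighbors of whoever takes it, an agent will often stop acting once enough of its neighbors act. Networks of such agents always have a stable state, and they reach it if the agents revise their decisions one at a time. We ask whether this sequential process can be bypassed. Can a planner who sees the whole network, and has polynomially many processors, find some stable state in polylogarithmic time?

We work in the model of Gilboa and Nisan \cite{GN}. The agents are the nodes of an undirected graph, and each plays $1$ (produce) or $0$. A common pattern $T$ gives the best response $T[j]$ to $j$ producing neighbors. Diminishing returns lead to the decreasing patterns $T_k$, where $T_k[j]=1$ iff $j<k$. The pattern $T_1$ is called Best-Shot, and $T_2$ is called At-Most-Single-Neighbor.

\vspace{0.1in}
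\noindent
{\bf Equilibrium search for a fixed pattern $T$:} Given a graph, output any assignment $s$ of bits to its nodes such that $s_v=T[\sum_{u\in N(v)}s_u]$ for every node $v$.
\vspace{0.1in}

The equilibria of $T_1$ are the maximal independent sets \cite{BK}, so this case is in NC \cite{KW,Luby}. For $T_2$, the algorithm of \cite{GN} starts from a maximal independent set and trades one node for two or more until a greedy pass completes the set to an equilibrium. The pattern $T_3$ was left open there. Klimm and Stahlberg \cite{KS} showed that best responses converge in polynomial time for every $T_k$ (existence also follows from a theorem of Favaron \cite{Fav}), and that the problem is PLS-complete when edge weights and thresholds are given in binary. Gilboa \cite{Gil} proved that deciding the existence of a non-trivial equilibrium is NP-complete, under Turing reductions, for every non-monotone pattern with finitely many $1$'s. These results do not separate $T_2$ from $T_1$, and the algorithm of \cite{GN} might suggest that a few maximal independent set computations suffice for $T_2$. Our main result rules this out, unless P${}={}$NC. All our hardness results are under NC reductions.

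\vspace{0.1in}
\noindent
{\bf Theorem:} Equilibrium search is P-complete for the At-Most-Single-Neighbor pattern, and for $T_k$ with any fixed $k\geq2$, even on graphs with exactly one pure equilibrium.
\vspace{0.1in}

The hardness survives a large relaxation of the equilibrium condition. It also applies to the local search problem behind the algorithm of \cite{GN}.

\vspace{0.1in}
\noindent
{\bf Theorem:} For every fixed $c\geq2$, it is P-complete to find (i) an assignment in which every non-producer has at least two producing neighbors and every producer has fewer than $c$; (ii) a maximal independent set in which no node can be traded for $c$ others.
\vspace{0.1in}

The number two in (i) is the smallest possible: if it is replaced by one, any maximal independent set is a solution. Table \ref{table} places these results among the known ones.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|}
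\hline
\textbf{Category} & \textbf{Pattern} & \textbf{Reference}\\
\hline
NC & 1,0,0,0,... & \cite{BK,KW,Luby}\\
\hline
P-complete & 1,1,0,0,0,... & in P by \cite{GN}, hard by Theorem \ref{main}\\
 & 1,1,...,1,0,0,0,... & in P by \cite{KS}, hard by Theorem \ref{sloped}\\
\hline
NP-hard & finite and non-monotone & \cite{GN,KS,Gil}\\
\hline
\end{tabular}
\caption{\label{table}Finding a non-trivial pure equilibrium, for non-zero patterns with finitely many $1$'s.}
\end{center}
\end{table}

The closest earlier lower bound is that of Sch\"affer and Yannakakis \cite{SY}, who showed that finding a locally maximum cut in an unweighted graph is P-complete. There the threshold of a node is half its degree, and it grows with the instance. The P-completeness of the lexicographically first maximal independent set \cite{Cook} concerns one prescribed equilibrium of $T_1$. For increasing patterns with threshold $k\geq3$, deciding whether a non-trivial equilibrium exists is the P-complete $k$-core problem \cite{AM,Yu}, but the all-zero equilibrium is always available. For independent sets with node weights, local search by swaps of at most three nodes is PLS-complete \cite{KM}. On the positive side, in graphs of bounded degree, problems with a local potential can be solved in polylogarithmically many rounds of the LOCAL model, where local computation is free \cite{Bal}. We know of no published P-hardness result for equilibrium search with a fixed decreasing pattern, or for unweighted independent sets under swaps.

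The main difficulty is that a node of the game can pass its value to one gate, while a circuit needs fan-out. We obtain fan-out for an entire encoded computation at once. The encoding is a probabilistically checkable proof, built from standard algebraic tools \cite{LFKN,BFLS,AS,ALMSS} and turned into a graph as in \cite{FGLSS}. Only a few nodes of this graph can simultaneously produce while making a suitably chosen false claim. A small selective family \cite{Ind} singles out one of them, and the At-Most-Single-Neighbor rule forces it to stop. The idea of carrying a proof along with a computation comes from incrementally verifiable computation \cite{Val}, which was used for cryptographic hardness of local search in \cite{BG}.

Our graphs have unbounded degree, and their size is a polynomial whose exponent grows with $c$. This leaves two questions.

\vspace{0.1in}
\noindent
{\bf Open Problem 1:} Is equilibrium search for $T_2$ P-hard on graphs of bounded degree?

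\vspace{0.1in}
\noindent
{\bf Open Problem 2:} How fast can $c$ grow with the number of nodes while (i) and (ii) remain P-hard?
\vspace{0.1in}

Section \ref{sec_model} fixes notation. Section \ref{sec_main} gives some intuition and the reduction, and Section \ref{sec_tests} constructs the encoding that the reduction uses. Section \ref{sec_more} treats other patterns and independent sets.

\section{Model and Notation}
\label{sec_model}

Graphs are finite, simple and undirected. A \emph{profile} $s$ assigns a bit $s_v$ to each node $v$. Following \cite{GN}, a neighbor of $v$ that plays $1$ is a \emph{supporting neighbor} of $v$.

\begin{definition}
A profile is a pure Nash equilibrium (PNE) for a pattern $T$ if, for every $j\geq 0$, each node with exactly $j$ supporting neighbors plays $T[j]$.
\end{definition}

\begin{definition}
Let $c\geq2$. A profile is $c$-stable if every node with at most one supporting neighbor plays $1$, and every node with at least $c$ supporting neighbors plays $0$.
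\end{definition}

The $2$-stable profiles are exactly the PNEs of $T_2$. They are $c$-stable for every $c$, so a $c$-stable profile can be found in polynomial time \cite{GN}.

An \emph{NC algorithm} runs in polylogarithmic time on polynomially many processors. A \emph{circuit} is a list of gates $1,\dots,n$, each a constant bit or the NOR of two earlier gates. Its value is that of gate $n$, and computing it is P-complete \cite{Lad}. By padding, we may assume that $n$ exceeds any given constant. For $0\leq r\leq n$, let $x^r\in\{0,1\}^n$ consist of the values of the first $r$ gates, followed by zeros.

\begin{definition}
A search problem is P-hard if one NC algorithm maps each circuit to a solvable instance, and another recovers the value of the circuit from any solution. It is P-complete if it can also be solved in polynomial time.
\end{definition}

An NC algorithm for a P-hard problem would give P${}={}$NC. We write $[m]=\{1,\dots,m\}$, and logarithms are in base $2$.

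\section{Hardness of the At-Most-Single-Neighbor Pattern}
\label{sec_main}

The case $c=2$ of the following theorem is the hardness of $T_2$.

\begin{theorem}
\label{main}
Fix $c\geq2$. There is an NC algorithm that, given a circuit, outputs a graph $G$ and a node $o$ such that:
\begin{enumerate}
\item $G$ has exactly one $c$-stable profile $s^*$.
\item In $s^*$, nodes playing $1$ have no supporting neighbors, and nodes playing $0$ have at least $c$.
\item $s^*_o$ is the value of the circuit.
\end{enumerate}
In particular, finding a $c$-stable profile is P-complete.
\end{theorem}

For intuition, consider $T_2$ on a complete binary tree. The leaves have one neighbor, so they play $1$. Their parents therefore play $0$. The nodes of the next level have at most one supporting neighbor, so they play $1$, and so on. In this way a tree can evaluate a formula. The argument fails for circuits, since a node with two parents may be switched off by them.

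Local gadgets cannot repair this. Let $e_G(S)$ count the edges inside a set $S$ of producers. Every best-response move increases $\Phi_G(S)=3|S|-2e_G(S)$ by at least $1$ (compare \cite{Fav,KS}). Let $S$ maximize $\Phi_G$, and let $G'$ differ from $G$ in $\ell$ edges. Then $\Phi_{G'}(S)$ is within $2\ell$ of the maximum of $\Phi_{G'}$, so at most $2\ell$ moves lead from $S$ to a PNE of $G'$. Each node that moves touches an edited edge or is adjacent to a node that moved earlier. Thus $G$ and $G'$ have PNEs that agree beyond distance $2\ell$ from the edits. An input bit represented by a few edges cannot control a distant output node.

We therefore spread the state of the computation over a long word, which can be tested as follows.

\begin{definition}
A test system over an alphabet $\F$ has a set of positions, partitioned into outer and inner positions, and a set of tests. Each test $\tau$ has a list $i_1(\tau),\dots,i_q(\tau)$ of positions, possibly with repetitions, and a set $A_\tau\subseteq\F^q$ of accepted answers. A word $w$ assigns a symbol to every position. It passes $\tau$ if $(w(i_1(\tau)),\dots,w(i_q(\tau)))\in A_\tau$. The set of queries to a position $i$ is
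\[Q_i=\{(\tau,j)\mid i_j(\tau)=i\}.\]
\end{definition}

\begin{definition}
A test system is $\varepsilon$-sound for a word $\pi$ if $\pi$ passes all tests, and the following holds for every word $w$ and position $i$ with $w(i)\neq\pi(i)$. If $i$ is outer, or if $w$ agrees with $\pi$ on all outer positions, then $w$ passes $\tau$ for at most $\varepsilon|Q_i|$ of the queries $(\tau,j)\in Q_i$.
\end{definition}

This resembles relaxed local correctability \cite{GRR}. It is important for us that the fraction is taken among \emph{all} queries to $i$. The next lemma is proved in Section \ref{sec_tests}.

\begin{lemma}
\label{encoding}
Fix an integer $C\geq1$. Given a circuit with $n$ gates, $n$ sufficiently large, an NC algorithm outputs a prime $p=\Theta(\log^{10}n)$ and explicitly listed test systems $\mathcal S_0,\dots,\mathcal S_n$ over $\F=\F_p$. For each $r$ there is a word $\pi_r$ such that:
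\begin{enumerate}
\item $\mathcal S_r$ is $p^{-C}$-sound for $\pi_r$, it has $q\leq p^2$, and every position is queried.
\item For each $j\in[n]$, the algorithm names a position at which $\pi_r$ equals $x^r_j$.
\item For each position $i$, the algorithm outputs a polynomial over $\F$ of degree at most $4$ whose value at $x^r$ is $\pi_r(i)$.
\end{enumerate}
\end{lemma}

The algorithm does not compute the words $\pi_r$. We also need explicit selective families, which are due to Indyk \cite{Ind}. Appendix \ref{app} derives the form stated here.

\begin{lemma}
\label{selective}
There is an integer $\kappa\geq 1$ with the following property. Given a set of $L\geq4$ elements and an integer $\beta\geq0$, an NC algorithm lists at most $\beta(\log L)^\kappa$ subsets, such that every non-empty set of at most $\beta$ elements meets one of them in exactly one element.
\end{lemma}

Apply Lemma \ref{encoding} with $C=\kappa+3$, and put $\varepsilon=p^{-C}$. Repeat every test $c$ times. This preserves soundness, and ensures that every position is queried by at least $c$ tests.

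\bigskip
\noindent\textit{Blocks.} A \emph{Block} of $\mathcal S_r$ has a node $(\tau,\alpha)$, called a \emph{View}, for each test $\tau$ and each $\alpha\in A_\tau$. For every $j$, this View \emph{claims} the symbol $\alpha_j$ for the position $i_j(\tau)$. We omit Views that claim two symbols for one position. Two Views of a Block are adjacent if they claim different symbols for some position. In particular, the Views of one test form a clique.

A View is \emph{true} if all its claims agree with $\pi_r$, and \emph{false} otherwise. Every test has exactly one true View, and true Views are never adjacent. The number $L$ of Views in a Block is polynomial in $n$. Hence $\log L\leq p$ for large $n$, and
\begin{equation}
\label{budget}
2qc^3\varepsilon(\log L)^\kappa\leq 2c^3/p\leq1.
\end{equation}

\noindent\textit{Gate Nodes and Guards.} The graph $G$ consists of disjoint Blocks and of \emph{Gate Nodes}. Each Gate Node has a possibly empty set of \emph{children}, which are Views or Gate Nodes. This relation forms a forest, so every node has at most one parent. A Gate Node without a parent is a \emph{Guard}. It has a \emph{target}, which is a possibly empty set of Views in the Block that it guards. Besides the edges inside Blocks, $G$ joins each Gate Node to its children and each Guard to its target.

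Define the \emph{value} of a View to be $1$ iff it is true, and the value of a Gate Node to be $1$ iff none of its children has value $1$. Our gadgets will obey two rules:
\begin{description}
\item[(R1)] A Gate Node of value $0$ has at least $c$ children of value $1$.
\item[(R2)] The target of a Guard of value $1$ contains only false Views.
\end{description}
A node is \emph{settled} if it plays its value in every $c$-stable profile of $G$. A set of nodes is settled if all its members are.

\begin{lemma}
\label{gate}
Let $g$ be a Gate Node whose children are settled. If $g$ has value $0$, or is not a Guard, then $g$ is settled. If $g$ is a Guard of value $1$, then it plays $1$ in every $c$-stable profile in which at most one node of its target plays $1$.
\end{lemma}
\begin{proof}
If $g$ has value $0$, it has at least $c$ supporting neighbors by (R1). If it has value $1$, none of its children plays $1$, and its remaining neighbors are either its single parent or its target.
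\end{proof}

\begin{lemma}
\label{block}
Suppose that the children of all Guards of a Block are settled, and that its false Views are settled. Then the whole Block and its Guards are settled.
\end{lemma}
\begin{proof}
The Guards of value $0$ are settled by Lemma \ref{gate}. By (R2), the neighbors of a true View are false Views, Guards of value $0$ of its Block, and at most one parent. So it has at most one supporting neighbor, and plays $1$. No node in the target of a Guard of value $1$ plays $1$, so these Guards are settled too.
\end{proof}

\noindent\textit{The Doubling Gadget.} A \emph{Bank} of $\mathcal S_r$ consists of $q$ Blocks of $\mathcal S_r$, numbered $1,\dots,q$. The Doubling Gadget connects one \emph{source} Bank to two \emph{new} Banks of the same system.

For a query $(\tau,j)\in Q_i$ and a symbol $b$, let $V(\tau,j,b)$ be the set of Views $(\tau,\alpha)$ with $\alpha_j=b$ in the $j$-th Block of the source. These sets are pairwise disjoint over all triples $(\tau,j,b)$. The set $V(\tau,j,b)$ contains exactly one true View if $\pi_r(i)=b$, and none otherwise.

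For each position $i$, let $\mathcal F_i$ be the family of Lemma \ref{selective} on the $L$ Views, with $\beta_i=\lfloor c\varepsilon|Q_i|\rfloor$. For each of the $2q$ new Blocks $B$, each $U\in\mathcal F_i$ and each $\ell\in[c]$, reserve $c$ queries from $Q_i$, using no query twice. This is possible because (\ref{budget}) gives $2qc^2|\mathcal F_i|\leq|Q_i|$. Then, for every $b\in\F$, create a Guard $g(B,i,U,\ell,b)$ as follows:
\begin{itemize}
\item Its children are the Views in $V(\tau,j,b)$, over the $c$ queries $(\tau,j)$ reserved for $(B,i,U,\ell)$.
\item Its target consists of the Views of $B$ that belong to $U$ and claim $b$ for $i$.
\end{itemize}
Every source View gets at most one parent. The Guard has exactly $c$ true children if $\pi_r(i)=b$, and none otherwise, so (R1) and (R2) hold. The gadget has polynomial size, and the new Blocks will have no other Guards.

\begin{lemma}
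\label{doubling}
If the source Bank is settled, then both new Banks and their Guards are settled.
\end{lemma}
\begin{proof}
Fix a $c$-stable profile and a new Block $B$, and let $W$ be the set of Views of $B$ that play $1$. By Lemma \ref{block}, it suffices to show that $W$ contains no false View. Assume that it does. Choose a position $i$ and a symbol $b\neq\pi_r(i)$ that a member of $W$ claims for $i$, with $i$ outer if possible. Let $R$ be the set of all members of $W$ that claim $b$ for $i$.

The graph induced by $W$ has maximum degree less than $c$, so $W$ can be partitioned into at most $c$ independent sets. Let $W'$ be one that meets $R$. The claims of $W'$ are consistent, so we may define a word $w$ that follows these claims and equals $\pi_r$ at all other positions. Then $w(i)=b\neq\pi_r(i)$. By the choice of $i$, either $i$ is outer or $w$ agrees with $\pi_r$ on all outer positions. The Views in $R\cap W'$ belong to distinct tests, all of which query $i$ and are passed by $w$. Soundness gives $|R\cap W'|\leq\varepsilon|Q_i|$. Summing over the independent sets, we get $1\leq|R|\leq\beta_i$.

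Hence some $U\in\mathcal F_i$ meets $R$ in a single View $v$. The $c$ Guards $g(B,i,U,\ell,b)$ have value $1$, and $v$ is the only node of their target that plays $1$. By Lemma \ref{gate}, all of them play $1$. So $v$ plays $1$ with at least $c$ supporting neighbors, a contradiction.
\end{proof}

\noindent\textit{The Step Gadget.} Repeated doubling gives polynomially many settled copies of $\pi_{r-1}$. We spend them on computing a single Bank for $\pi_r$. A \emph{NOR formula} is a formula whose gates are NORs of at most two inputs, and whose root is a gate. A NOR of no inputs has value $1$.

\begin{lemma}
\label{formula}
For every View $v$ of $\mathcal S_r$, one can construct in NC a NOR formula $\varphi_v$ of depth $O(\log n)$ which, given the values of the Views of $\mathcal S_{r-1}$, outputs $1$ iff $v$ is false. For $r=0$ the formula has no variables.
\end{lemma}
\begin{proof}
Let $r\geq1$. The bit $x^{r-1}_j$ is the OR of the values of the Views that claim $1$ for the position holding it. The vector $x^r$ is obtained from $x^{r-1}$ by evaluating one gate. For $r=0$ we use $x^0=0$ instead.

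Write the polynomial for $\pi_r(i)$ as a sum of monomials with coefficient $1$, each repeated fewer than $p$ times. On a vector of bits, a monomial is an AND. So the condition $\pi_r(i)=b$ is a symmetric function of polynomially many ANDs. Symmetric functions have uniform formulas of logarithmic depth: add the bits by carry-save addition, and look up the sum in a table. Finally, $v$ is false iff one of its $q$ claims fails. Passing to NOR gates multiplies the depth by a constant.
\end{proof}

Turn a NOR formula into a tree recursively. Its root becomes a Gate Node, whose children are the roots of $c$ disjoint copies of the tree of each input. The tree of a variable is a single \emph{variable leaf}. The resulting tree satisfies (R1), and for depth $O(\log n)$ it has $(2c)^{O(\log n)}=n^{O(1)}$ nodes.

The Step Gadget for $r$ has one new Bank of $\mathcal S_r$. For each View $v$ in this Bank it has $c$ copies of the tree of $\varphi_v$, whose roots are Guards with target $\{v\}$. The new Bank will have no other Guards. Each variable leaf is identified with the corresponding View in a \emph{source} Block of $\mathcal S_{r-1}$, and different leaves use different Blocks. Rule (R2) holds by the choice of $\varphi_v$.

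\begin{lemma}
\label{step}
If the source Blocks of a Step Gadget are settled, then the whole gadget is settled.
\end{lemma}
\begin{proof}
Applying Lemma \ref{gate} from the leaves upward shows that all children of the Guards are settled. The $c$ Guards of a false View $v$ have value $1$ and a target of size one. So they play $1$, and $v$ plays $0$. Lemma \ref{block} completes the proof.
\end{proof}

We can now assemble the graph.

\begin{proof} \textit{(Theorem \ref{main})}
As in Lemma \ref{formula}, the value of the circuit is given by a NOR formula of depth $O(\log n)$ in the Views of $\mathcal S_n$. Let $o$ be the root of its tree, with an empty target. Let $M=n^{O(1)}$ be a power of two that bounds the number of variable leaves in this tree and in each Step Gadget. A Step Gadget has only one new Bank, so $M$ does not depend on what we attach to that Bank.

The graph has stages $0,\dots,n$. Stage $r$ is a complete binary tree of Banks of $\mathcal S_r$, with $M$ Banks at the bottom. Each internal Bank is the source of a Doubling Gadget whose new Banks are the two below it. The top Bank is the new Bank of the Step Gadget for $r$, whose source Blocks are taken from the bottom of stage $r-1$. For $r=0$ no source is needed. The variable leaves under $o$ use distinct Blocks at the bottom of stage $n$.

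Every node has at most one parent, and $G$ has polynomial size. Lemmas \ref{encoding}, \ref{selective} and \ref{formula} construct the ingredients of all stages in parallel. Reserving queries and assigning source Blocks only requires numbering the items of explicit lists. So $G$ is constructed in NC.

By Lemmas \ref{doubling} and \ref{step} and induction, all stages are settled. By Lemma \ref{gate}, so is the tree of $o$. Thus the only candidate for a $c$-stable profile is the profile $s^*$ in which every node plays its value. It satisfies item 3.

No edge joins two nodes of value $1$. For an edge inside a Block this holds because true Views are consistent, for an edge to a child by the definition of values, and for an edge to a target by (R2). A Gate Node of value $0$ has at least $c$ supporting neighbors in $s^*$ by (R1). A false View makes a wrong claim for some position, so it is adjacent to the true Views of the $c$ or more tests that query that position. This proves item 2, which implies that $s^*$ is $c$-stable.
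\end{proof}

\section{Construction of the Test Systems}
\label{sec_tests}

In this section we prove Lemma \ref{encoding}. We need the correct word to be unique, to have low degree as a function of $x^r$, and to be protected at every single position. We therefore give the construction in full, although its techniques are standard. It uses partial sums of low degree extensions \cite{LFKN,BFLS}, curves through the queried points \cite{ALMSS}, and one round of robust composition \cite{AS,BGHSV,DR}.

Throughout, $\F=\F_p$, degree means total degree unless stated otherwise, and distance means relative Hamming distance. A \emph{line} is a map $v\mapsto\xi+v\xi'$ from $\F$ to $\F^m$. In a uniform line, $\xi$ and $\xi'$ are independent and uniform. We use the following low degree test.

\begin{lemma}[Friedl and Sudan {\cite[Theorem 7]{FS}}]
\label{ldt}
There is a constant $C_1$ such that the following holds whenever $p\geq C_1d$. Let $w:\F^m\to\F$, and let $\delta$ be the expected distance of $w\circ\ell$ from the univariate polynomials of degree at most $d$, for a uniform line $\ell$. If $\delta\leq1/20$, then $w$ is within distance $2\delta$ of a polynomial of degree at most $d$.
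\end{lemma}

\subsection{Encoding a Quadratic System}
\label{sec_enc}

Let $h\geq2$ and $\mu,t\geq1$ be integers. Put $m=3\mu+2$ and $d=6\mu h$, and assume that
\begin{equation}
\label{field}
p\geq C_0(td)^4
\end{equation}
for a sufficiently large absolute constant $C_0$. Let $\mathcal E$ be a system of at most $h^\mu$ equations of degree at most $2$ over $\F$, in $N\leq h^\mu$ variables.

Let $H=\{0,\dots,h-1\}$. Index the variables by $H^\mu$, adding dummy variables together with equations that set them to $0$. Index the equations by $H^{\mu+1}$, adding copies of $0=0$. Write equation $e$ as
\[\sum_{a,a'\in H^\mu}\bigl(\gamma_2(e,a,a')x_ax_{a'}+\gamma_1(e,a,a')x_a+\gamma_0(e,a,a')\bigr)=0.\]
Extend $\gamma_0,\gamma_1,\gamma_2$ to polynomials in $u=(e,a,a')\in\F^{3\mu+1}$ of degree less than $h$ in each coordinate. Given $x\in\F^N$, padded with zeros, extend it in the same way to a polynomial $X$ on $\F^\mu$. Define
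\begin{align}
P_0(u)&=X(a),\label{p0}\\
P_1(u)&=\gamma_2(u)X(a)X(a')+\gamma_1(u)X(a)+\gamma_0(u),\\
P_{j+1}(u)&=\sum_{\theta\in H}P_j(u^{j\to\theta})\qquad(1\leq j\leq2\mu),\\
f(z,u)&=\sum_{j=0}^{2\mu+1}\lambda_j(z)P_j(u).\label{bundle}
\end{align}
Here $u^{j\to\theta}$ is obtained by replacing the $j$-th coordinate of $(a,a')$ by $\theta$, and the $\lambda_j$ form the Lagrange basis for $\{0,\dots,2\mu+1\}$. Denote this polynomial $f$ on $\F^m$ by $f_x$. Its degree is at most $(5\mu+1)(h-1)+2\mu+1\leq d$. Each value of $f_x$ is a polynomial of degree at most $2$ in $x$. Also, $f_x$ takes the value $x_a$ at $(0,(0,a,0))$, which we call the \emph{point of the variable} $a$.

The polynomial $P_{2\mu+1}$ depends only on $e$ and has degree less than $h$ in each coordinate. On $H^{\mu+1}$ it lists the left hand sides of the equations. So $x$ solves $\mathcal E$ iff
\begin{equation}
\label{zero}
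P_{2\mu+1}(u)=0
\end{equation}
identically. If the $\chi_\theta$ form the Lagrange basis for $H$, the degree bound on $X$ is equivalent to
\begin{equation}
\label{indiv}
X(a)=\sum_{\theta\in H}\chi_\theta(a_j)X(a^{j\to\theta})\qquad(1\leq j\leq\mu).
\end{equation}

Now let $f$ be any polynomial of degree at most $d$. Set $P_j(u)=f(j,u)$ and $X(a)=f(0,(0,a,0))$, and regard (\ref{p0})--(\ref{indiv}) as conditions on $f$. We call them \emph{the identities}. They all hold iff $f=f_x$ for a solution $x$ of $\mathcal E$. Indeed, (\ref{indiv}) says that $X$ is the extension of its restriction to $H^\mu$, equations (\ref{p0})--(\ref{bundle}) determine $f$ from $X$, and (\ref{zero}) says that the restriction solves the padded system.

There are $3\mu+4\leq d$ identities, each of degree at most $3d$ in $(z,u)$. At a given point $(z,u)$, they are equations of degree at most $2$ in a list of at most $3\mu h+5\mu+9\leq2d$ values of $f$.

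\subsection{The Surface Test}
\label{sec_surface}

A \emph{seed} $\rho$ consists of the following independent uniform choices:
\begin{itemize}
\item $t$ of the $N$ original variables, with replacement, called the \emph{sampled variables};
\item $t$ \emph{check points} in $\F^m$;
\item two polynomial maps $\eta,\zeta:\F\to\F^m$ of degree at most $2t$.
\end{itemize}
Form a list $\xi_1,\dots,\xi_K$ of $K=3td$ points. The first $t$ are the points of the sampled variables. Next come the points at which $f$ is needed to evaluate the identities at the check points. Pad the list with the origin. Let $\Gamma:\F\to\F^m$ be the map of degree less than $K$ with $\Gamma(j)=\xi_j$ for $j\in[K]$, and define
\[\sigma(y,v)=\Gamma(y)+\bigl(\eta(y)+v\zeta(y)\bigr)\prod_{j=1}^K(y-j).\]
This map has degree at most $4td$, is affine in $v$, and satisfies $\sigma(j,0)=\xi_j$. Let $Y=\F\setminus[K]$ and $\Omega=Y\times\F$. For each $\omega\in\Omega$, the point $\sigma(\omega)$ is uniform, and is independent of the sampled variables and check points.

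\begin{definition}
A reply to $\rho$ is a polynomial $g(y,v)$ of degree at most $D=4td^2$, and of degree at most $d$ in $v$, such that the identities hold at all check points when each $f(\xi_j)$ is replaced by $g(j,0)$. It is close to $w:\F^m\to\F$ if $g=w\circ\sigma$ on at least a $0.99$ fraction of $\Omega$.
\end{definition}

If $x$ solves $\mathcal E$, then $f_x\circ\sigma$ is a reply. By (\ref{field}), we have $|Y|-1\geq p/2$ and $D<p/4$. So, by the Schwartz--Zippel lemma,
\begin{equation}
\label{sz}
\text{two polynomials of degree at most $D$ that agree on half of $\Omega$ are equal.}
\end{equation}
We may thus identify a reply with its table on $\Omega$, and each $g(j,0)$ is a linear function of this table. The degree bounds amount to at most $p^2$ linear equations on the table, and the identities add at most $td$ equations of degree at most $2$. Hence the replies to $\rho$ are the solutions of a quadratic system $\mathcal E_\rho$, with variables indexed by $\Omega$ and at most $2p^2$ equations.

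\begin{lemma}
\label{surface}
For every $w:\F^m\to\F$ there is a set $\Sol(w)$ of at most one solution of $\mathcal E$ with the following property. Call $\rho$ bad for $w$ if some reply close to $w$ is not of the form $f_x\circ\sigma$ with $x\in\Sol(w)$. Fix any $\omega\in\Omega$. Conditioned on any values of $\sigma(\omega)$ and of the sampled variables, $\rho$ is bad with probability at most $p^{-t/2}$.
\end{lemma}
\begin{proof}
Let $\omega=(y_0,v_0)$, and let $\ell_y$ be the line $\sigma(y,\cdot)$. The values of $(\eta,\zeta)$ at any $2t+1$ arguments are independent and uniform. So if we fix the sampled variables, the check points and $\ell_{y_0}$, the other $n_0=|Y|-1$ lines $\ell_y$, $y\in Y$, are uniform and $2t$-wise independent.

Let $\psi$ map lines to $[0,1]$, with mean $\bar\psi$. Expand the $2t$-th moment of $\sum_{y\in Y\setminus\{y_0\}}(\psi(\ell_y)-\bar\psi)$. A term vanishes unless each of its indices appears at least twice, so the moment is at most $n_0^t\,t^{2t}$. By Markov's inequality, the average of $\psi$ over these lines is within $0.01$ of $\bar\psi$, except with probability at most
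\begin{equation}
\label{tail}
(10^4t^2/n_0)^t\leq(2\cdot10^4t^2/p)^t\leq\tfrac12p^{-t/2}.
\end{equation}
Outside this event, the average over all of $Y$ is within $0.02$ of $\bar\psi$. The bound (\ref{tail}) remains valid under the coarser conditioning of the lemma. Let $\delta$ be as in Lemma \ref{ldt}.

\textbf{Case 1:} $\delta>1/20$. Put $\Sol(w)=\emptyset$, and let $\psi(\ell)$ be the distance of $w\circ\ell$ from the polynomials of degree at most $d$. If some reply is close to $w$, the average of $\psi(\ell_y)$ over $Y$ is at most $0.01<\delta-0.02$. The probability of this is bounded by (\ref{tail}).

\textbf{Case 2:} $\delta\leq1/20$. Then $w$ is within distance $0.1$ of a polynomial $f$ of degree at most $d$. Let $\psi(\ell)$ be the distance between $w\circ\ell$ and $f\circ\ell$. Outside the event of (\ref{tail}), every reply close to $w$ agrees with $f\circ\sigma$ on at least a $0.87$ fraction of $\Omega$, and so equals $f\circ\sigma$ by (\ref{sz}).

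If $f=f_x$ for a solution $x$, put $\Sol(w)=\{x\}$, and we are done. Otherwise put $\Sol(w)=\emptyset$. Some identity fails for $f$, so it holds at a uniform point with probability at most $3d/p$. Under our conditioning the check points are still independent and uniform. Thus $f\circ\sigma$ is a reply with probability at most $(3d/p)^t\leq\frac12p^{-t/2}$. Adding (\ref{tail}) gives the claim.
\end{proof}

\subsection{Composing the Test with Itself}

A seed has too many replies to list. We therefore encode the replies in turn, as solutions of $\mathcal E_\rho$.

\begin{proof} \textit{(Lemma \ref{encoding})}
Fix $r$. Let $\mathcal E$ have variables $x_1,\dots,x_n$ and one equation for each gate $j$. For $j\leq r$, the equation sets $x_j$ to the constant of the gate, or to $(1-x_a)(1-x_{a'})$ if the gate is the NOR of $a$ and $a'$. For $j>r$ it is $x_j=0$. The only solution is $x=x^r$.

\textit{Parameters.} Apply Sections \ref{sec_enc} and \ref{sec_surface} to $\mathcal E$ with
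\[h=\lceil\log n\rceil,\qquad\mu=\lceil\log n/\log h\rceil,\qquad t=2C+2,\]
and a prime $p$ between $h^{10}$ and $2h^{10}$. Since $d=O(\log^2n)$, condition (\ref{field}) holds for large $n$. Since $h^\mu\leq nh$, both $p^m$ and the number of seeds are polynomial in $n$.

For each seed $\rho$, apply the same construction over the same field to $\mathcal E_\rho$, with
\[h'=2,\qquad\mu'=\lceil\log(2p^2)\rceil,\qquad t'=\lceil\log^2p\rceil.\]
We mark the objects of this second level with primes, and write $f^\rho_g$ for the encoding of a reply $g$ to $\rho$. Here $m',d',t',D'$ are polylogarithmic in $p$. So (\ref{field}) holds for large $n$, and the numbers of points, seeds and replies are all at most $2^{(\log p)^{O(1)}}=n^{o(1)}$. The set of second level seeds $\rho'$ does not depend on $\rho$. The sampled variables of $\rho'$ are elements $\omega_1,\dots,\omega_{t'}$ of $\Omega$.

\textit{The system.} The outer positions are the points of $\F^m$. The inner positions are the pairs $(\rho,i')$ with $i'\in\F^{m'}$. The word $\pi_r$ equals $f_x$ on the outer positions, and $\pi_r(\rho,\cdot)=f^\rho_{f_x\circ\sigma}$.

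There is a test for each pair $(\rho,\rho')$. It queries $(\rho,\sigma'(\omega'))$ for all $\omega'\in\Omega'$, and $\sigma(\omega_j)$ for all $j\in[t']$. Each reply $g'$ to $\rho'$ gives one accepted answer, consisting of the values $g'(\omega')$ and $g'(j,0)$ respectively. Thus $q=|\Omega'|+t'\leq p^2$, every position is queried, and $\pi_r$ passes every test.

\textit{Construction in NC.} Item 2 holds with the points of the variables. Item 3 holds because each symbol of $\pi_r$ is obtained from $x$ by at most two maps of degree at most $2$. The tables of $\gamma_0,\gamma_1,\gamma_2$ and the coefficients of these maps are given by the explicit interpolation and summation formulas above, which have polynomially many terms. Given the tables, one processor can write down one system $\mathcal E_\rho$, or check one candidate reply $g'$, in polylogarithmic time. So the whole construction is in NC.

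\textit{Soundness.} Fix a word $w$. Let $w_0$ be its outer part, and let $w_\rho=w(\rho,\cdot)$. Suppose that $w$ passes $(\rho,\rho')$ and that $\rho'$ is not bad for $w_\rho$. The accepted reply $g'$ is close to $w_\rho$, so $\Sol(w_\rho)$ has a member $g_\rho$, and $g'=f^\rho_{g_\rho}\circ\sigma'$. Therefore
\begin{equation}
\label{passed}
w_\rho\circ\sigma'=f^\rho_{g_\rho}\circ\sigma'\ \text{ on }\Omega',\qquad g_\rho(\omega_j)=w_0(\sigma(\omega_j))\ \text{ for all }j\in[t'].
\end{equation}
Call $\rho$ \emph{faithful} if $\Sol(w_\rho)$ has a member $g_\rho$ and this reply is close to $w_0$. This property does not depend on $\rho'$.

Fix a seed $\rho$ that is not faithful, and condition $\rho'$ on the value of one $\omega_j$ or of one $\sigma'(\omega')$. At least $t'-1$ sampled variables remain independent and uniform. By Lemma \ref{surface} and the second part of (\ref{passed}), $w$ passes with probability at most
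\[\varepsilon'=p^{-t'/2}+0.99^{\,t'-1}.\]
For large $n$, we have $\varepsilon'\leq p^{-C-1}$. Now let $w(i)\neq\pi_r(i)$, and choose a uniform query in $Q_i$.

\textbf{Case 1:} $i$ is outer. Condition on the index $j$ of the query $\sigma(\omega_j)$, and on the value $\omega$ of $\omega_j$. Then $\rho$ and $\rho'$ are independent. The first is uniform subject to $\sigma(\omega)=i$, and the second is uniform subject to $\omega_j=\omega$. By Lemma \ref{surface}, $\rho$ is bad for $w_0$ with probability at most $p^{-C-1}$.

Fix a $\rho$ that is not bad. If it is faithful, then $g_\rho=f_x\circ\sigma$, since $x$ is the only solution of $\mathcal E$. Hence $g_\rho(\omega)=\pi_r(i)\neq w(i)$, so (\ref{passed}) fails, and $w$ can pass only if $\rho'$ is bad. Whether or not $\rho$ is faithful, $w$ thus passes with probability at most $\varepsilon'$. The total probability is at most $p^{-C-1}+\varepsilon'\leq p^{-C}$.

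\textbf{Case 2:} $i=(\rho,i')$ is inner and $w_0=f_x$. Condition on the index $\omega'$ of the query, so that $\rho'$ is uniform subject to $\sigma'(\omega')=i'$. If $\rho$ is faithful, then $g_\rho=f_x\circ\sigma$ by (\ref{sz}). The first part of (\ref{passed}) would give $w(i)=\pi_r(i)$, so $w$ can pass only if $\rho'$ is bad. Whether or not $\rho$ is faithful, $w$ passes with probability at most $\varepsilon'\leq p^{-C}$.
\end{proof}

\section{More Hard Problems}
\label{sec_more}

\subsection{Sloped Patterns}

In the terminology of \cite{GN}, a pattern $T$ is \emph{sloped} if $T[0]=T[1]=1$, and \emph{finite} if it has finitely many $1$'s.

\begin{theorem}
\label{sloped}
For every fixed finite sloped pattern, finding a PNE is P-hard, even on graphs with exactly one PNE. For $T_k$ with fixed $k\geq2$, the problem is P-complete.
\end{theorem}
\begin{proof}
Choose $c\geq2$ such that $T[j]=0$ for all $j\geq c$, and take the graph of Theorem \ref{main}. Every PNE is $c$-stable, and $s^*$ is a PNE by item 2. So $s^*$ is the only PNE. For $T_k$, a PNE of any graph can be found in polynomial time \cite{KS}: starting from $S=\emptyset$, each best-response move increases the integer $(2k-1)|S|-2e_G(S)$.
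\end{proof}

\subsection{Locally Optimal Independent Sets}

\begin{definition}
An independent set is $(1,c)$-optimal if it is maximal, and no independent set is obtained from it by removing one node and adding $c$ new ones.
\end{definition}

\begin{theorem}
For every fixed $c\geq2$, finding a $(1,c)$-optimal independent set is P-complete, even on graphs with exactly one such set.
\end{theorem}
\begin{proof}
Every improvement enlarges the set, so local search finds a solution in polynomial time. For hardness, let $S$ be $(1,c)$-optimal in the graph of Theorem \ref{main}. We use the completion step of \cite[Algorithm 1]{GN}. Let $U$ be the set of nodes outside $S$ with exactly one neighbor in $S$, and let $S'$ be a maximal independent subset of $U$. Let exactly the nodes of $S\cup S'$ play $1$.

A node of $S'$ has one supporting neighbor. A node of $S$ has fewer than $c$, since otherwise it could be traded for $c$ of its neighbors in $S'$. A node of $U\setminus S'$ has a neighbor in $S$ and another in $S'$. Every remaining node has at least two neighbors in $S$, since $S$ is maximal. So the profile is $c$-stable, and equals $s^*$.

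By item 2 of Theorem \ref{main}, $S\cup S'$ is independent, so $S'$ is empty. Hence $S$ is the set of nodes playing $1$ in $s^*$. It contains $o$ iff the circuit has value $1$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{selective}}
\label{app}

We use the dispersers of Ta-Shma, Umans and Zuckerman \cite{TUZ}. For every $\ell$ and every power of two $K\leq2^\ell$, there is a bipartite multigraph with left side $\{0,1\}^\ell$, left degree $\Delta=\ell^{O(1)}$, and $M\geq K\Delta/\ell^{O(1)}$ right nodes, in which any $K$ left nodes together have at least $M/2$ neighbors. The neighbors of a left node are computable in time $\ell^{O(1)}$. The implied constants are absolute, and necessarily $M\leq2K\Delta$.

\begin{proof}
For $\beta=0$ the empty family suffices, so we may assume $1\leq\beta\leq L$. Put $\ell=\lceil\log L\rceil$, and regard the elements as distinct non-negative integers below $2^\ell$. Take a disperser for each power of two $K\leq\beta$, and let $\mathcal N$ consist of the neighborhoods of all their right nodes. Then $|\mathcal N|\leq\beta\ell^{O(1)}$.

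Let $R$ be a non-empty set of at most $\beta$ elements, and choose $K$ with $K\leq|R|<2K$. Fewer than $2K\Delta$ edges leave $R$, and they reach at least $M/2$ right nodes. So some member of $\mathcal N$ meets $R$ in a non-empty set $R'$ of size at most $4K\Delta/M\leq\lambda$, where $\lambda=\ell^{O(1)}$ is an integer depending only on $\ell$.

Fix $a\in R'$. The product of $|a-a'|$ over $a'\in R'\setminus\{a\}$ is a positive integer below $2^{\ell\lambda}$, so one of the first $\ell\lambda$ primes does not divide it. Modulo this prime, $a$ is the only member of $R'$ in its residue class.

It therefore suffices to list the intersections of the members of $\mathcal N$ with all residue classes modulo the first $\ell\lambda$ primes, restricted to the given elements. There are at most $\beta\ell^{O(1)}\leq\beta(\log L)^\kappa$ such sets, for a suitable absolute $\kappa$. Membership in each is decided in time $\ell^{O(1)}$, so they can be listed in NC.
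\end{proof}

\end{document}
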